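# Sharp Limits of Warm Starts in Linear-Quadratic Regulators via Masked Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurate an initial model must be for a linear quadratic regulator (LQR) to be learned without an exponential transient. The optimistic algorithms of Abeille and Lazaric require accuracy $\kappa^{-3/2}$ or better, where $\kappa$ bounds the optimal cost. We prove that the critical accuracy is $\kappa^{-1}$, up to logarithmic factors, over all algorithms. This follows from a more precise pair of bounds. Let $p$ bound the norm of the Riccati solution. A modeling error of rank $k$ and norm only $O(1/p)$ can force every learner into a transient of size $e^{\Omega(k)}$. Conversely, if all but $k$ singular values of the error are below $1/(6p)$, a transient $e^{\widetilde O(k)}$ suffices to stabilize the system, even when the other $k$ are large. The worst-case exponent is therefore the numerical rank of the error at resolution $1/p$.

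## 1 Introduction

Regret bounds for the LQR that are polynomial in the problem parameters usually assume a stabilizing controller or an accurate initial model. Such an assumption can be restrictive, so it matters how far it can be weakened. One may expect an adaptive controller to tolerate a much coarser model than a fixed one, since a small error creates only a slow instability and leaves time to experiment. We show that in the worst case this is false.

**Learning from an initial model.** Abeille & Lazaric (2020) remove the exponential state bound of Abbasi-Yadkori & Szepesvári (2011) by starting from a ball of radius $\epsilon_0$ that contains the true system. They require $\epsilon_0=O(\kappa^{-2})$ for OFU-LQ++ (their Lem. 1). For LagLQ they state $O(\kappa^{-3/2})$ in Lem. 4 and use $O(\kappa^{-5/2})$ in the pseudo-code. Cohen et al. (2019) need an accuracy that improves with the horizon, and Bartos et al. (2026) give an optimistic method without this dependence. For certainty equivalence, Simchowitz & Foster (2020) require accuracy $1/\mathrm{poly}(p)$. These are all sufficient conditions for particular algorithms.

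**Learning without an initial model.** Chen & Hazan (2021), building on Braverman et al. (2020), prove a lower bound exponential in the state dimension when the uncertainty has constant norm. Their argument charges one time step per unknown direction. If the system is slowed down to grow by $1+1/p$ per step, then $k$ unknown directions yield only $e^{O(k/p)}$. The lower bounds of Tsiamis et al. (2022) rely on exponentially poor controllability. On the positive side, Hu et al. (2022) and Zhang et al. (2024) replace the dimension in the exponent by the number of unstable modes, under spectral assumptions. This does not cover low-rank errors, since a rank-one error can destabilize every mode of a delay line.

In this paper, we construct a system in which each unknown direction takes $\Omega(p)$ steps to learn, even with exponentially large probes. This raises the lower bound from $e^{\Omega(k/p)}$ to $e^{\Omega(k)}$ (Thm. 1). We then match the exponent up to logarithmic factors (Thm. 2). As a result, we locate the critical accuracy at $1/\kappa$ and determine the worst-case transient for a warm start in any Schatten norm. To our knowledge, neither bound was known.

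## 2 Preliminaries

The state $x_t\in\mathbb R^n$ and control $u_t\in\mathbb R^d$ follow
$$x_{t+1}=A_*x_t+B_*u_t+\xi_{t+1},\qquad x_0=0,$$
with i.i.d. noise $\xi_t\sim\mathcal N(0,I)$. We write $z_t=(x_t,u_t)$ and $\theta_*^\top=(A_*,B_*)$. The cost is $z_t^\top Cz_t$, where $C=\mathrm{diag}(Q,R)$ is known and scaled so that $\lambda_{\min}(C)=1$. For a stabilizable $\theta$, let $P(\theta)$ be the Riccati solution and $K(\theta)$ the optimal gain, and let $P_*=P(\theta_*)$. The regret is $\mathcal R_T=\sum_{t=0}^T(z_t^\top Cz_t-\mathrm{Tr}\,P_*)$.

**Assumption 1.** *$\theta_*$ is stabilizable, $\|P_*\|_2\le p$ and $\|\theta_*\|_2\le S$, where $p,S\ge1$ are known.*

Abeille and Lazaric assume $\mathrm{Tr}\,P_*\le\kappa$, which allows $p=\kappa$.

A matrix $F$ is **$\Lambda$-stable** if $\|F^t\|_2\le\Lambda e^{-t/\Lambda}$ for all $t\ge0$. A gain $K$ is $\Lambda$-stable for $(A,B)$ if $\|K\|_2\le\Lambda$ and $A+BK$ is $\Lambda$-stable. With $K=K(\theta)$, $P=P(\theta)$ and $L^\top=(I,K^\top)$, the Riccati equation gives
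$$P\succeq L^\top L+(A+BK)^\top P(A+BK).\tag{1}$$
Hence $K(\theta)$ is $2\|P(\theta)\|_2$-stable.

**The learning problem.** The learner knows a nominal model $\theta_0$ and a constraint on $\theta_*-\theta_0$. It observes one trajectory, may randomize, and has no limit on its inputs or computation. We measure its transient by $\max_{t\le T}\|z_t\|$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The constants $c,c_0,c_1$ and those hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A *Gaussian matrix* has i.i.d. $\mathcal N(0,1)$ entries.

## 3 A Slow System that Cannot Be Probed Quickly

In our construction, the inputs reach a slowly unstable block through unknown matrices $O_0,\dots,O_m$, each placed behind a known filter. Only $O_0$ determines how the inputs move the unstable modes. The other matrices mask it. Their contribution scales with the probe, so a larger probe does not separate $O_0$ from them.

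### 3.1 The Masked LQR

Fix an integer $k\ge100$, a time constant $\tau\ge12$ and a coupling strength $0<\nu\le10^{-3}$. Let
$$\rho=1/\tau,\qquad\lambda=1-\rho,\qquad d=4k,\qquad m=20k^3.$$
Define the following rational functions on the disc $|\zeta|\le1$:
$$a(\zeta)=\frac{4\rho}{1-(1-4\rho)\zeta},\qquad \beta=1-\frac{a}{a(\lambda^2)},\qquad f=\frac{k}{k-1+1/a},\qquad g_j=a^2f^k\beta^j,$$
for $0\le j\le m$. We identify each function with its Taylor coefficients, with norm $\|\cdot\|$ in $\ell^2$.

**Lemma 1.** *The filters satisfy:*

1. *$|\beta|\le1$ and $|g_m|\le e^{-k}$ on the disc, and $\beta(0)\ge1-6\rho$;*
2. *$\sum_j\|g_j\|^2\le4\rho$;*
3. *$g_0(\lambda^2)\ge1/4$, and $g_j(\lambda^2)=0$ for $j\ge1$.*

*Moreover, in dimension $n_f=m+k+2$ there are a matrix $\Phi$ and vectors $b,\mathbf c_j$ such that*
$$\lambda^{-2}\Phi^\top\Phi+\tau bb^\top=I,\qquad\sum_j\|\mathbf c_j\|^2\le4,\qquad\sum_{t\ge0}b^\top\Phi^t\mathbf c_j\,\zeta^t=g_j(\lambda\zeta).\tag{2}$$

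The state is $x_t=(Y_t,s_t)\in\mathbb R^{d\times n_f}\times\mathbb R^k$, so $n=O(k^4)$. The noise is $\xi_t=(\Xi_t,w_t)$, the cost matrix is $C=I$, and
$$Y_{t+1}=Y_t\Phi+u_tb^\top+\Xi_{t+1},\qquad s_{t+1}=\frac{s_t}{\lambda}+\Delta(Y_t)+w_{t+1},\tag{3}$$
where
$$\Delta(Y)=\frac{\nu\rho}{\sqrt d}\sum_{j=0}^mO_jY\mathbf c_j.$$
The $O_j$ are independent Gaussian $k\times d$ matrices. The nominal model $\theta_0$ is (3) with $\Delta=0$. Thus $B_*$ is known, and the error is the linear map $\Delta$, of rank at most $k$.

Let $\Psi=\lambda(I-\lambda\Phi)^{-1}$ and $\chi_t=s_t+\Delta(Y_t\Psi)$. We have $\|\Psi\|_2\le\tau$, $I+\Phi\Psi=\Psi/\lambda$ and $b^\top\Psi\mathbf c_j=\lambda g_j(\lambda^2)$. Therefore
$$\chi_{t+1}=\frac{\chi_t}{\lambda}+\frac{\nu\rho\gamma}{\sqrt d}O_0u_t+w_{t+1}+\Delta(\Xi_{t+1}\Psi),\qquad\gamma=\lambda g_0(\lambda^2)\ge\frac15.\tag{4}$$
The system is easy to control once the matrices are known.

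**Lemma 2.** *With probability at least $0.98$ over the $O_j$, we have $\|\Delta\|_2\le300\nu/\tau$, the system is stabilizable, and for every $x=(Y,s)$,*
$$x^\top P_*x\le c_1\tau\big(\|Y\|_F^2+\nu^{-2}\|s\|^2\big).$$

### 3.2 Information and Blow-up

Set $T=\lfloor k\tau/3200\rfloor$. We reveal in advance the whole sequence $\Xi$ and the vector $v=\sum_{t\ge1}\lambda^tw_t$. Let $\mathcal H_t$ be generated by these, the learner's random seed, and $x_0,\dots,x_t$. Given $\mathcal H_t$, the rows of $O_0$ are independent Gaussians. Their mean matrix $M_t$ and common covariance $\Sigma_t$ satisfy
$$M_0=0,\quad\Sigma_0=I,\qquad M_{t+1}=M_t+\iota_{t+1}h_t^\top,\qquad\Sigma_{t+1}=\Sigma_t-h_th_t^\top,\tag{5}$$
where $h_t$ is $\mathcal H_t$-measurable and $\iota_{t+1}\sim\mathcal N(0,I_k)$ given $\mathcal H_t$ (App. C.1).

**Lemma 3.** *Suppose $\|u_t\|^2\le\tau e^k$ for all $t$. On an event determined by $\Xi$, of probability at least $1-4\nu^2$,*
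$$-\log\det\Sigma_T\le32\,T/\tau.$$

Despite exponentially large inputs, the learner gains only $O(1/\tau)$ nats per step about each row of $O_0$. The reason is that the masks are, up to a negligible last term, a copy of the whole random system passed through $\beta$. The information reduces to the log-determinant of this causal filter, much as in Bode's integral.

By (4), keeping the state small requires solving $O_0u\approx-v$. This amount of information is not enough to do so.

**Lemma 4.** *Let $k\ge100$, and let the conditional law of $O_0$ follow (5) with $-\log\det\Sigma_T\le k/100$ almost surely. For any $\mathcal H_0$-measurable $v$ and $\mathcal H_T$-measurable $u$,*
$$\mathbb P\big(\|v+O_0u\|\ge\|v\|/8\big)\ge0.84.$$

Query lower bounds such as that of Braverman et al. (2020) count matrix-vector products. Here the number of measurements can far exceed the dimension, and only their total information is limited.

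**Lemma 5.** *For $k$ above an absolute constant and any learner, with probability at least $3/4$ the conclusions of Lem. 2 hold and $\max_{t\le T}\|z_t\|^2\ge\tau e^{k/2000}$.*

Take $\nu=10^{-3}$ and $\tau=p\nu^2/c_1$. Averaging over the $O_j$ yields a fixed hard system for each learner.

**Theorem 1.** *There are $c,c_0>0$ such that, for every integer $k\ge c_0$ and every $p\ge c_0$, there is a model $\theta_0$ with $d=4k$, $n=O(k^4)$ and $C=I$ with the following property. For every learner, some $\theta_*$ satisfies Asm. 1 with $S=2$,*
$$\mathrm{rank}(\theta_*-\theta_0)\le k,\qquad\|\theta_*-\theta_0\|_2\le c_0/p,$$
*and, with probability at least $3/4$,*
$$\max_{t\le kp}\|z_t\|\ge e^{ck}.$$

Our $\theta_0$ is not stabilizable, but this is inessential. Recentering at any system satisfying Lem. 2 keeps the rank bound and at most doubles the error.

## 4 A Matching Identification Phase

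Assume now that
$$\sigma_{k+1}(\theta_*-\theta_0)\le1/(6p).\tag{6}$$
The learner picks any $\bar\theta$ satisfying Asm. 1 and (6), and sets $\bar K=K(\bar\theta)$. The classical small-gain argument handles the small singular values.

**Lemma 6.** *$A_*+B_*\bar K$ differs from an $8p$-stable matrix by a matrix of rank at most $2k$.*

The closed loop may still have $n$ unstable modes. Nonetheless, a few random input directions can stabilize it.

**Lemma 7.** *Let $F=F_1+UV^\top$, where $F_1$ is $\Lambda$-stable and $U,V$ have $r\ge1$ columns. Suppose $(F,B)$ has a $\Lambda$-stable gain, and $\Lambda$ exceeds $d,r,\|B\|_2,\|U\|_2,\|V\|_2$ and an absolute constant. Let $\Omega$ be Gaussian of size $d\times d'$, for a suitable $d'=O(r\log^2\Lambda)$. With probability at least $1-1/\Lambda$, the pair $(F,B\Omega)$ has a $\Lambda^{O(\log\Lambda)}$-stable gain.*

That generic input combinations preserve stabilizability is classical, and the content of the lemma is the bound. The proof applies a randomized range finder (Halko et al., 2011) in each frequency band and joins the results across time scales.

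It remains to stabilize an unknown pair $(F,G)$ with $d'$ inputs. We use impulses of increasing size, as in Chen & Hazan (2021), and a growing horizon, in the spirit of discount annealing (Perdomo et al., 2021).

For a matrix power series, write $|E|=\sum_t\|E_t\|_2$, which is submultiplicative. Let $W$ bound the noise, and start with $K=0$. For $H=1,2,4,\dots$, up to the first $H\ge\Lambda^2$, do the following.

1. For each $i\le d'$, apply $K$ for $H$ steps. At the first step add the impulse $\Lambda^{30}(\|x\|+W)e_i$, where $x$ is the current state.
2. Divide each response by its impulse size. This gives an estimate $\widehat{\mathsf G}$ of $\mathsf G_K=\sum_{t=1}^H(F+GK)^{t-1}G\zeta^t$.
3. Choose matrices $\widetilde F,\widetilde G$ of norm at most $\Lambda$ that have a $\Lambda$-stable gain $K'$ and satisfy $|\widetilde{\mathsf G}_K-\widehat{\mathsf G}|\le\Lambda^{-12}$. Replace $K$ by $K'$.

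**Lemma 8.** *Suppose $(F,G)$ has a $\Lambda$-stable gain, $\Lambda\ge\max\{100,d',\|F\|_2,\|G\|_2\}$, and $\|\xi_t\|\le W$. The procedure returns a $\Lambda^7$-stable gain within $4d'\Lambda^2$ steps. Its states and inputs are bounded by $W\Lambda^{O(d'\log\Lambda)}$.*

**Theorem 2.** *Under Asm. 1 and (6), let $\delta\in(0,1)$ and $\Gamma=100ndpS/\delta$. If $k=0$, then $\bar K$ is $8p$-stable for $\theta_*$. If $k\ge1$, there is a procedure that, with probability at least $1-\delta$, returns an $e^{O(\log^2\Gamma)}$-stable gain within $e^{O(\log^2\Gamma)}$ steps, while keeping*
$$\|z_t\|\le\exp\big(O(\min\{k,d\}\log^6\Gamma)\big).$$

## 5 Discussion

**The critical accuracy.** In the parametrization of Abeille and Lazaric, the results read as follows.

**Corollary 1.** *Consider the promise $\mathrm{Tr}\,P_*\le\kappa$ and $\|\theta_*-\theta_0\|_F\le\epsilon_0$.*

1. *If $\epsilon_0\le1/(6\kappa)$, an $8\kappa$-stable gain can be found without any data.*
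2. *If $\epsilon_0\le\kappa^{-1/4}$ and $\epsilon_0\kappa$ exceeds an absolute constant, there is a $\theta_0$ with $n,d\le\kappa$ for which every learner has an admissible system, with $\|\theta_*\|_2\le2$, on which with probability at least $3/4$,*
$$\mathcal R_T\ge\exp\big(\Omega((\epsilon_0\kappa)^{1/3})\big)-(T+1)\kappa\qquad\text{for all }T\ge\kappa.$$

*Proof.* The first claim is the case $k=0$ of Thm. 2, which does not use $S$. For the second, take $\nu=k^{-3/2}$ in Sect. 3. Lem. 2 gives $\mathrm{Tr}\,P_*\le c'\tau k^4$ for an absolute $c'$, and $\|\Delta\|_F\le300/(k\tau)$. Choose $\tau=\kappa/(c'k^4)$, and let $k$ be a small constant times $(\epsilon_0\kappa)^{1/3}$. Then $\|\Delta\|_F\le\epsilon_0$ and $12\le\tau\le\kappa/k$, so Lem. 5 applies. ∎

In the first case, the usual identification phase under a stabilizing gain reaches the accuracy needed by LagLQ at polynomial cost. In the second, already $\epsilon_0=(\log\kappa)^4/\kappa$ rules out any regret bound $\mathrm{poly}(\kappa,n,d)\,\widetilde O(\sqrt T)$. So the exponent in the warm-start condition can be lowered to $1$, and no algorithm can lower it further.

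**Other norms.** Suppose the error has Schatten $q$-norm at most $\epsilon_0$, and consider learners that succeed with probability at least $1/2$. Condition (6) holds with $k=\lfloor(6\epsilon_0p)^q\rfloor$, while the error in Thm. 1 has norm at most $c_0k^{1/q}/p$. Unused inputs can be added to that example. For fixed $q$, and once $p$, $d$ and $\epsilon_0p$ exceed absolute constants, the logarithm of the worst-case transient is as follows.

| Norm of the warm start | Logarithm of the transient |
|---|---|
| Nuclear | $\widetilde\Theta(\min\{d,\epsilon_0p\})$ |
| Frobenius | $\widetilde\Theta(\min\{d,(\epsilon_0p)^2\})$ |
| Schatten $q$ | $\widetilde\Theta(\min\{d,(\epsilon_0p)^q\})$ |
| Operator | $\widetilde\Theta(d)$ |

Here $\widetilde\Theta$ hides powers of $\log\Gamma$, and the lower bounds use $n=O(d^4)$. In operator norm the transition is abrupt. Accuracy $1/(6p)$ needs no exploration for stability, while accuracy $c_0/p$ gives the same exponent as having no model.

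**Limitations.** Under a trace constraint, we locate the threshold but not the exact power of $\epsilon_0\kappa$ above it, which lies between $1/3$ and $2$. The procedure of Thm. 2 selects models from non-convex sets, and we do not claim it is computationally efficient. We also do not show that LagLQ works at accuracy $1/\kappa$ without a preliminary phase.

## A Structure of the Appendix

App. B verifies the construction, App. C proves the lower bound, and App. D proves the upper bound. Auxiliary notation is local to each proof.

We use three facts about a Gaussian $i\times j$ matrix $G$. The first two are in Halko et al. (2011, Sect. 10.1), and the third is in Davidson & Szarek (2001).

- **(G1)** For a fixed matrix $E$, $\mathbb E\|GE\|_2\le\|E\|_F+\sqrt i\,\|E\|_2$.
- **(G2)** If $j\ge i+2$, then $\mathbb E\|G^+\|_F^2=i/(j-i-1)$.
- **(G3)** If $j\ge i$ and $t\ge0$, then $\mathbb P(\sigma_i(G)<\sqrt j-\sqrt i-t)\le e^{-t^2/2}$.

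## B Properties of the Masked LQR

### B.1 Proof of Lem. 1

We have $1/a=1+(1-4\rho)(1-\zeta)/(4\rho)$. Thus $\mathrm{Re}(1/a)\ge1$ on the disc, and $\alpha:=1/a(\lambda^2)\in[1,3/2]$. It follows that $|a|\le1$, $\mathrm{Re}\,a\ge|a|^2$, and
$$|f|\le\min\{1,k|a|\},\qquad|\beta|^2\le1-\alpha(2-\alpha)|a|^2\le1-\tfrac34|a|^2.$$

1. We have $\beta(0)=1-4\alpha\rho\ge1-6\rho$. If $|a|\le1/(ek)$, then $|f|^k\le e^{-k}$. Otherwise $|\beta|^m\le\exp(-3m/(8e^2k^2))\le e^{-k}$.
2. The geometric series gives $\sum_j|g_j|^2\le\frac43|a|^2$ on the circle. Parseval's identity and $\|a\|^2=4\rho/(2-4\rho)$ give the claim.
3. We have $\beta(\lambda^2)=0$ and $g_0(\lambda^2)\ge\frac49(1+\frac1{2k})^{-k}>\frac14$.

Let $D=a^{-(m+2)}f^{-k}$, a polynomial of degree $n_f$ with no zero in the closed disc. The real space $\{q/D:\deg q<n_f\}\subset\ell^2$ has dimension $n_f$ and contains every $g_j$. It is invariant under the backward shift $g\mapsto(g-g(0))/\zeta$.

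In an orthonormal basis of this space, let $\Phi$ be $\lambda$ times the shift, let $b^\top$ be the functional $g\mapsto\sqrt\rho\,g(0)$, and let $\mathbf c_j=g_j/\sqrt\rho$. The shift removes exactly $g(0)^2$ from $\|g\|^2$, which gives the first identity in (2). The other two claims follow from item 2 and the definitions. ∎

### B.2 Proof of Lem. 2

Write $\Delta=(O_0,\dots,O_m)E$. By (2), $\|E\|_F\le2\nu\rho$ and $\|E\|_2\le2\nu\rho/\sqrt d$. Then (G1) gives $\mathbb E\|\Delta\|_2\le3\nu\rho$. By Markov's inequality and (G3), with probability at least $0.98$,
$$\|\Delta\|_2\le300\nu\rho,\qquad\sigma_k(O_0)\ge\sqrt d/4.$$
In particular,
$$\|\chi_t-s_t\|\le300\nu\|Y_t\|_F\le\|Y_t\|_F.\tag{7}$$

The value $x^\top P_*x$ is the optimal total cost of the noiseless system started at $x$. Apply
$$u_t=-(\lambda^{-1}-\lambda)\frac{\sqrt d}{\nu\rho\gamma}O_0^+\chi_t.$$
Then $\|u_t\|\le60\|\chi_t\|/\nu$, and (4) gives $\chi_{t+1}=\lambda\chi_t$. By (2), $\|Y_{t+1}\|_F^2\le\lambda^2\|Y_t\|_F^2+\rho\|u_t\|^2$. Hence
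$$\sum_t\|\chi_t\|^2\le\tau\|\chi_0\|^2,\qquad\sum_t\|Y_t\|_F^2\le\tau\|Y_0\|_F^2+\sum_t\|u_t\|^2.$$
With (7), the total cost is $O(\tau)(\|Y_0\|_F^2+\nu^{-2}\|s_0\|^2)$. ∎

## C Proof of the Lower Bound

### C.1 Proof of (5) and Lem. 3

**Step 1 (posterior).** Fix the seed and $\Xi$. The only new observation at time $t+1$ is $o_t=\Delta(Y_t)+w_{t+1}$. Collect the $O_j$, the vectors $w_1,\dots,w_T$, and the normalized tail $\sum_{t>T}\lambda^tw_t$ in one Gaussian matrix with $k$ rows.

Each of $v,o_0,\dots,o_{T-1}$ is this matrix times a vector determined by the earlier observations. These vectors are linearly independent, because of the tail and the fresh noise coordinates. Successive Gaussian conditioning shows that the posterior is the same as if the realized vectors had been fixed in advance. Gram–Schmidt gives (5), where $h_t$ is the $O_0$-block of the new unit vector. Since $v$ is independent of $O_0$, we have $M_0=0$ and $\Sigma_0=I$.

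We may therefore compute $\Sigma_T$ with deterministic inputs and a single row. Write $\vartheta_j\in\mathbb R^d$ for that row of $O_j$, and keep the names $o,w\in\mathbb R^T$ and $v\in\mathbb R$. Then
$$-\log\det\Sigma_T=2I(\vartheta_0;o,v),\qquad o=\sum_j(U_j+Z_j)\vartheta_j+w.$$
Here $I$ is mutual information. Row $t$ of $U_j+Z_j$ is $\nu\rho(Y_t\mathbf c_j)^\top/\sqrt d$, split into the parts driven by $u$ and by $\Xi$.

Since $\|\Phi\|_2\le\lambda$, (2) gives $\mathbb E\sum_j\|Z_j\|_F^2\le4\nu^2\rho T$. We work on the event $\sum_j\|Z_j\|_F^2\le\rho T$, which has probability at least $1-4\nu^2$.

**Step 2 (noise terms).** The tail of $v$ is independent of $(o,\vartheta_0)$ and carries a fraction $\lambda^{2T}$ of its variance. Thus
$$2I(\vartheta_0;v\mid o)\le-2T\log\lambda\le4\rho T.$$
Split $w=w'+w''$ into independent $\mathcal N(0,I/2)$ vectors. Let $o'=\sum_jU_j\vartheta_j+w'$ and $o''=\sum_jZ_j\vartheta_j+w''$. These are independent given $\vartheta=(\vartheta_j)_j$, so
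$$I(\vartheta_0;o)\le I(\vartheta_0;o')+I(\vartheta;o''\mid o')\le I(\vartheta_0;o')+I(\vartheta;o'').$$
Moreover, $2I(\vartheta;o'')=\log\det(I+2\sum_jZ_jZ_j^\top)\le2\rho T$.

**Step 3 (masks).** Let $\mathcal B$ be the $T\times T$ lower-triangular Toeplitz matrix of $\beta(\lambda\zeta)$. By Lem. 1 and the input bound,
$$U_{j+1}=\mathcal BU_j,\qquad\|\mathcal B\|_2\le1,\qquad\det\mathcal B\ge(1-6\rho)^T,$$
$$\|U_m\|_F^2\le\rho^2e^{-2k}\sum_{t<T}\|u_t\|^2\le\rho T.$$
Put $G=I+2\sum_{j<m}U_jU_j^\top$. The covariance of $o'$ is $G+2U_mU_m^\top$. Its covariance given $\vartheta_0$ is
$$I+\mathcal B(G-I)\mathcal B^\top\succeq\mathcal BG\mathcal B^\top.$$
The term $\log\det G$ cancels in the difference of log-determinants, leaving
$$2I(\vartheta_0;o')\le2\|U_m\|_F^2-2\log\det\mathcal B\le26\rho T.$$
The three contributions sum to $32\rho T$. ∎

### C.2 Proof of Lem. 4

Condition on $\mathcal H_0$ and scale so that $\|v\|=1$. Define
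$$A_t=\tfrac k4I+M_t\Sigma_t^{-1}M_t^\top,\qquad\phi_t=\min_{y^\top v=1}y^\top A_ty,\qquad\pi_t=h_t^\top\Sigma_t^{-1}h_t.$$
Since $\det\Sigma_{t+1}=(1-\pi_t)\det\Sigma_t$, we have $\pi_t<1$ and $\sum_t\pi_t\le k/100$.

**Step 1 (drift).** We claim that whenever $\|M_t\|_F^2\le k^2/4$,
$$\mathbb E[\phi_{t+1}\mid\mathcal H_t]\le(1+8\pi_t/k)\phi_t.\tag{8}$$
Drop the index $t$. For any $y'$, put $\mu=y'^\top M\Sigma^{-1}h$ and $\omega=y'^\top\iota$. The Sherman–Morrison formula gives
$$y'^\top A_{t+1}y'=y'^\top Ay'+\frac{(\mu+\omega)^2}{1-\pi}-\omega^2.\tag{9}$$

Let $y$ attain $\phi$, so that $Ay=\phi v$. Let $\Pi$ project onto the orthogonal complement of $v$, $y$, $M\Sigma^{-1}h$, and the vectors $Me$, where $e$ ranges over eigenvectors of $\Sigma$ with eigenvalue below $1/2$. There are at most $k/50$ such eigenvalues. Hence $r=\mathrm{rank}\,\Pi$ satisfies $r-2\ge0.9k$.

The vector $\eta=\Pi\iota$ is independent of $g=y^\top\iota$, and
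$$\mathbb E\frac{\eta^\top A\eta}{\|\eta\|^4}=\frac{\mathrm{Tr}(\Pi A)}{r(r-2)}\le\frac{kr/4+2\|M\|_F^2}{r(r-2)}\le1.$$
Choose
$$y'=y+b\,\eta/\|\eta\|^2,\qquad b=(\sqrt{1-\pi}-1)g-y^\top M\Sigma^{-1}h.$$
Then $y'^\top v=1$, $\mu=y^\top M\Sigma^{-1}h$, and $\omega=\sqrt{1-\pi}\,g-\mu$. Also $y^\top A\eta=0$. By (9),
$$\mathbb E\phi_{t+1}-\phi\le\mathbb E[b^2+g^2-\omega^2]=2(1-\sqrt{1-\pi})\|y\|^2\le8\pi\phi/k.$$
This proves (8).

**Step 2 (stopping).** The process $M_t$ is a martingale with
$$\mathbb E\|M_T\|_F^2=k\,\mathbb E\,\mathrm{Tr}(I-\Sigma_T)\le k^2/100.$$
By Doob's inequality, $\|M_t\|_F^2$ ever exceeds $k^2/4$ with probability at most $0.04$. Stopped at that time, $\phi_t\exp(-\frac8k\sum_{i<t}\pi_i)$ is a supermartingale. The stopped value of $\phi_T$ thus has mean at most $e^{0.08}k/4$. By Markov's inequality, $\phi_T\le7k$ with probability at least $0.92$.

**Step 3 (residual).** Let $y$ attain $\phi_T$. By Cauchy–Schwarz,
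$$1=y^\top(v+M_Tu)-(M_T^\top y)^\top u\le\sqrt{\phi_T}\Big(\tfrac4k\|v+M_Tu\|^2+u^\top\Sigma_Tu\Big)^{1/2}.$$
Given $\mathcal H_T$, the vector $v+O_0u$ has law $\mathcal N(v+M_Tu,(u^\top\Sigma_Tu)I_k)$. When $\phi_T\le7k$, its squared norm has mean at least $k/(4\phi_T)\ge1/28$. Its variance is at most $2/k$ times the squared mean. By Chebyshev's inequality, it is below $1/56$ with probability at most $8/k\le0.08$. ∎

### C.3 Proof of Lem. 5

Modify the learner by replacing any input with $\|u_t\|^2>\tau e^k$ by zero. If a replacement occurs, the original learner already has the claimed transient. It therefore suffices to treat the modified learner.

Unrolling (4) gives $\lambda^T\chi_T=v+O_0\bar u+e$, where $\bar u$ is $\mathcal H_T$-measurable and
$$e=\sum_{t=1}^T\lambda^t\Delta(\Xi_t\Psi)-\sum_{t>T}\lambda^tw_t.$$
We have $v\sim\mathcal N(0,\varsigma^2I_k)$ with $\varsigma^2=\lambda^2/(1-\lambda^2)\ge\tau/3$. By (2), $\mathbb E\|\Delta(\Xi_t\Psi)\|^2\le4\nu^2k$. The summands of $e$ are uncorrelated, so
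$$\mathbb E\|e\|^2\le k\varsigma^2(4\nu^2+\lambda^{2T}).$$
For large $k$, with probability at least $0.99$, both $\|v\|^2\ge k\varsigma^2/2$ and $\|e\|\le\|v\|/16$.

Since $32T/\tau\le k/100$, Lem. 4 applies conditionally on any $\Xi$ in the event of Lem. 3. Including Lem. 2, the total failure probability is at most $0.01+4\nu^2+0.16+0.02<1/4$. Outside these failures, (7) gives
$$\|x_T\|^2\ge\tfrac14\|\chi_T\|^2\ge\frac{e^{2T/\tau}\|v\|^2}{1024}\ge\tau e^{k/2000}$$
for large $k$. ∎

## D Proof of the Upper Bound

### D.1 Proof of Lem. 6

By (6), $(\theta_*-\bar\theta)^\top=E+E'$ with $\|E\|_2\le1/(3p)$ and $\mathrm{rank}\,E'\le2k$. Let $P$, $L$ and $\bar F=\bar\theta^\top L$ be the optimal quantities for $\bar\theta$, and put $F_1=\bar F+EL$. By Cauchy–Schwarz and (1),
$$\|F_1x\|_P^2\le\Big(1+\frac2{9p}\Big)\Big(\|\bar Fx\|_P^2+\tfrac12\|Lx\|^2\Big)\le\Big(1+\frac2{9p}\Big)\Big(1-\frac1{2p}\Big)\|x\|_P^2.$$
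The factor is at most $1-1/(4p)$. Since $I\preceq P\preceq pI$, the matrix $F_1$ is $8p$-stable. Finally, $A_*+B_*\bar K=F_1+E'L$. ∎

### D.2 Proof of Lem. 7

**Step 1 (Bézout identity).** Define
$$\mathsf R=(I-\zeta F_1)^{-1},\qquad M=I-\zeta V^\top\mathsf RU,\qquad N=\zeta V^\top\mathsf RB.$$
Let $K$ be the given stable gain. Set $\mathsf X=\zeta(I-\zeta(F+BK))^{-1}U$, $X=I+V^\top\mathsf X$ and $Y=K\mathsf X$. Then $\mathsf X=\zeta\mathsf R(UX+BY)$, and so
$$MX-NY=I,\qquad|X|,|Y|\le\Lambda^{O(1)}.$$

It suffices to find a real right inverse $G$ of $\mathcal W=(M,-N\Omega)$ with $|G|\le\Lambda^{O(\log\Lambda)}$. Indeed, given $x_0$, define
$$\binom yv=GV^\top\mathsf Rx_0,\qquad x=\mathsf R(x_0+\zeta Uy+\zeta B\Omega v).$$
Then $V^\top x=y$, so $x_{t+1}=Fx_t+B\Omega v_t$. With identity weights, this trajectory costs at most $\Lambda^{O(\log\Lambda)}\|x_0\|^2$. The conclusion then follows from (1).

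**Step 2 (one time scale).** Let $J=\lceil c'\log^2\Lambda\rceil$ for a large absolute $c'$, and let $d'=145Jr$. We may assume $145J\le\Lambda$, so the exponents hidden below do not depend on $c'$. Let $\ell_j=2^j-1$, and let $j_*$ be the first index with $\ell_{j_*}\ge\Lambda^2$. For each $j\le j_*$ we construct series satisfying
$$N\Omega Z_j=\zeta^{\ell_j}N+\zeta^{\ell_{j+1}}E_j+e_j,\tag{10}$$
with $|Z_j|,|E_j|\le\Lambda^{O(1)}$, $|e_j|\le\Lambda^{O(1)}e^{-J}$ and $E_{j_*}=0$.

Fix $\ell=\ell_j$, and let $N^\circ$ be $N$ truncated at degree $2\ell$. Put $a=\lceil(\ell+1)/J\rceil$ and
$$\varphi(\omega)=\Big|\frac1a\sum_{t<a}e^{it\omega}\Big|^{2J}.$$
This is a nonnegative trigonometric polynomial of degree at most $\ell$, with $\varphi(0)=1$. For $6/a\le|\omega|\le\pi$, it is at most $(\pi/6)^{2J}\le e^{-J}$.

The sum of its translates by $2\ell+1$ equispaced points $\omega_s$ is constant, and at least $1$. Dividing by that constant gives weights $\psi_s(\omega)\ge0$ that sum to $1$. Each is at most $e^{-J}$ outside the arc $|\omega-\omega_s|\le6/a$.

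On this arc, $|t(\omega-\omega_s)|\le12J$ for $t\le2\ell$. The first $36J$ terms of the Taylor series at $\omega_s$ therefore approximate $N^\circ(e^{i\omega})$ within
$$|N|\,\frac{(12J)^{36J}}{(36J)!}\le|N|e^{-J}.$$
The real and imaginary parts of the rows of these Taylor coefficients span a space of dimension at most $72Jr$. Let $V_s$ be an orthonormal basis of it, and set $Z^{(s)}=(V_s^\top\Omega)^+V_s^\top$. Then $V_s^\top(\Omega Z^{(s)}-I)=0$ almost surely.

By (G2), $\mathbb E\|Z^{(s)}\|_F^2\le1$. There are at most $9\Lambda^2$ pairs $(j,s)$. By Markov's inequality, with probability at least $1-1/\Lambda$, all $\|Z^{(s)}\|_2\le\Lambda^2$ and $\|\Omega\|_2\le\Lambda^3$.

Define the polynomial $Z_j$, of degree at most $2\ell$, by
$$Z_j(e^{i\omega})=e^{i\ell\omega}\sum_s\psi_s(\omega)Z^{(s)}.$$
Use the Taylor bound on each arc and the bound on $\psi_s$ outside it. This shows that $e_j=N^\circ(\Omega Z_j-\zeta^\ell I)$ has norm at most $\Lambda^{O(1)}e^{-J}$ on the circle. For a polynomial, $|\cdot|$ is at most the number of coefficients times the maximum norm on the circle. This gives the bounds on $Z_j$ and $e_j$.

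The remaining term is $\zeta^{2\ell+1}E_j=(N-N^\circ)(\Omega Z_j-\zeta^\ell I)$. Stability of $F_1$ gives $|E_j|\le\Lambda^{O(1)}e^{-\ell/\Lambda}$. For $j=j_*$ we absorb it into $e_j$. Taking real parts of the coefficients preserves (10) and all the bounds.

**Step 3 (joining the scales).** Let $G_j=\binom{\zeta^{\ell_j}X}{Z_jY}$. By Step 1 and (10),
$$\mathcal WG_j=\zeta^{\ell_j}I-\zeta^{\ell_{j+1}}E_jY-e_jY.$$
Set $D_0=I$ and $D_{j+1}=E_jYD_j$. The sum telescopes:
$$\mathcal W\sum_{j\le j_*}G_jD_j=I-\sum_{j\le j_*}e_jYD_j.$$
Since $j_*=O(\log\Lambda)$, we have $|D_j|\le\Lambda^{O(\log\Lambda)}$. For large $c'$, the last sum has norm at most $1/2$. Inverting the right-hand side by a Neumann series gives $G$. ∎

### D.3 Proof of Lem. 8

Write $F_K=F+GK$. We show by induction that stage $H$ starts with $\|K\|_2\le\Lambda$ and $\|F_K^t\|_2\le\Lambda^{12}$ for $t\le H$. This holds for $H=1$.

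In each experiment, the initial state and the noise contribute at most $\Lambda^{12}(\|x\|+HW)$ to each observation. As $H\le2\Lambda^2$ and $d'\le\Lambda$, we get $|\widehat{\mathsf G}-\mathsf G_K|\le\Lambda^{-12}$. The true pair is therefore an admissible choice in item 3, and any choice satisfies $|\mathsf G_K-\widetilde{\mathsf G}_K|\le2\Lambda^{-12}$.

Let $D=K'-K$, and compute modulo $\zeta^{H+1}$. For both the true and the selected pair,
$$\mathsf G_{K'}=\mathsf G_K(I+D\mathsf G_{K'})=(I+\mathsf G_{K'}D)\mathsf G_K.$$
It follows that
$$\mathsf G_{K'}-\widetilde{\mathsf G}_{K'}=(I+\mathsf G_{K'}D)(\mathsf G_K-\widetilde{\mathsf G}_K)(I+D\widetilde{\mathsf G}_{K'}).$$
Let $e$ be the norm of the left-hand side. Since $|\widetilde{\mathsf G}_{K'}|\le2\Lambda^3$, we obtain $e\le10\Lambda^{-8}(5\Lambda^4+2\Lambda e)$, and hence $e\le\Lambda^{-3}$.

Let $K^\star$ be a $\Lambda$-stable gain for $(F,G)$. Then
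$$F_{K'}^t=F_{K^\star}^t+\sum_{s<t}F_{K'}^{t-1-s}G(K'-K^\star)F_{K^\star}^s.$$
Replacing each $F_{K'}^{t-1-s}G$ by its counterpart for the selected pair gives, for $t\le H$,
$$\|F_{K'}^t\|_2\le\Lambda e^{-t/\Lambda}+2\Lambda^4te^{-(t-1)/\Lambda}+2/\Lambda\le\Lambda^6.$$
By submultiplicativity, $\|F_{K'}^t\|_2\le\Lambda^{12}$ for $t\le2H$, which completes the induction.

At the last stage, the same display gives $\|F_{K'}^H\|_2\le1/2$, so $K'$ is $\Lambda^7$-stable. There are $O(d'\log\Lambda)$ experiments, lasting at most $4d'\Lambda^2$ steps in total. Each multiplies the bound on $\|x\|+W$ by $\Lambda^{O(1)}$. ∎

### D.4 Proof of Thm. 2

The case $k=0$ is Lem. 6, since $\|\bar K\|_2\le\sqrt p$.

For $1\le k<d$, let $F=A_*+B_*\bar K$. The gain $K(\theta_*)-\bar K$ is $2p$-stable for $(F,B_*)$. By Lem. 6, Lem. 7 applies with $r=2k$ and $\Lambda$ a constant multiple of $\Gamma$. With probability at least $1-\delta/2$, the pair $(F,B_*\Omega)$ satisfies the assumptions of Lem. 8 with
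$$d'=O(k\log^2\Gamma),\qquad\Gamma\le\Lambda'=e^{O(\log^2\Gamma)}.$$

Run that procedure through the inputs $u=\bar Kx+\Omega v$, with $W=\Lambda'^3$. By Markov's inequality and a union bound, the noise stays below $W$ with probability at least $1-\delta/2$. The logarithm of the transient is $O(d'\log^2\Lambda')=O(k\log^6\Gamma)$, and the returned gain $\bar K+\Omega K$ is $\Lambda'^{O(1)}$-stable.

For $k\ge d$, apply Lem. 8 directly to $(A_*,B_*)$ with $\Lambda=\Gamma$ and $W=\Gamma^3$. ∎
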